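\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\y}{\bm{y}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rb}{\overline{r}}
\newcommand{\Rmir}{\mathcal{R}^{\mathrm{mir}}_n}
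\newcommand{\Rstd}{\mathcal{R}^{\mathrm{std}}_n}
\newcommand{\fRN}{\hat f^{\mathrm{ResNet}}}

\title{Sharp Thresholds for Branch Scaling\\ in the Generalization of Overparameterized ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplying each residual branch by a factor $\alpha$ is a common way to make residual networks (ResNets) of large depth $L$ usable. Yu et al.\ proved that wide, early-stopped ResNets attain the minimax rate when $\alpha=L^{-\gamma}$ with $\gamma>1/2$, the depth is sufficiently large, and the network is mirrored so that its initial output vanishes. We replace these hypotheses by conditions on $(L,\alpha,n)$ that are necessary and sufficient, with and without mirroring, for every smoothness and every input dimension $d\ge2$. A mirrored network is optimal exactly when its effective depth $T=1+L\alpha^2/(1+\alpha^2)$ is at most of the order of an explicit power of the sample size $n$. In particular, unscaled networks remain optimal up to polynomial depth. Under standard initialization the decisive quantity is instead the gain $G=L\alpha^2(1+\alpha^2)^{L-1}$: the risk exceeds the minimax rate by a term of order $G^{(d-1)/(d+2)}n^{-3/(d+2)}$, and no stopping rule can avoid this term. For smooth targets and standard initialization, the condition $\gamma>1/2$ is therefore necessary.
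\end{abstract}

\section{Introduction}

Skip connections \citep{he2016deep} made it possible to train networks with a very large number of layers. As the depth $L$ grows, the residual branches have to be damped, either by normalization or by an explicit factor $\alpha$. The choice $\alpha\asymp L^{-1/2}$ is known to be critical for signal propagation at initialization \citep{hayou2021stable,marion2022}. Much less is known about which choices are acceptable once the network is judged by its test error.

\citet{yu2026} studied this question for wide ReLU ResNets through the Residual Neural Tangent Kernel (RNTK). Their main generalization result (Theorem 3.3 there) concerns inputs on $\Sph$ and targets of relative smoothness $s>0$. It shows that for $\alpha=L^{-\gamma}$ with $\gamma\in(1/2,1]$ and sufficiently large $L$, early-stopped gradient flow attains the minimax rate
\[
\rho_n:=n^{-\frac{sd}{(s+1)d-1}} .
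\]
They also showed that for constant $\alpha$, and for $\gamma=1/4$, the kernel obtained in the limit $L\to\infty$ is degenerate.

Two questions remain. First, both conclusions come from sending $L$ to infinity at fixed $n$. They do not say which depths are admissible for a given sample size, and they do not cover $\gamma=1/2$. Second, the analysis is carried out for a mirrored network, whose output is zero at initialization. The initial output of an ordinary ResNet is a rough random function whose size depends strongly on $\alpha$, so mirroring may hide part of the effect of branch scaling. This paper answers both questions.

\subsection{Main Content and Contributions}
We show that the pair $(L,\alpha)$ affects the order of the risk only through the \emph{effective depth} $T$ and the \emph{gain} $G$,
\begin{equation}\label{eq:TG}
T=1+\frac{L\alpha^2}{1+\alpha^2},\qquad G=L\alpha^2(1+\alpha^2)^{L-1}.
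\end{equation}
All constants in our risk bounds are independent of $L$ and $\alpha$.
\begin{enumerate}
\item {\it The Exact Threshold for Mirrored Networks.} In the setting of \citet{yu2026}, the minimax rate is attained if and only if $T=\mathcal O(T_*)$, where $T_*$ is an explicit positive power of $n$ (Theorem~\ref{thm:mir}). Their theorem corresponds to $T\to1$. For $d\ge4$ we find the order of the risk for all $(L,\alpha,n)$.
\item {\it The Exact Threshold under Standard Initialization.} Without mirroring, the minimax rate is attained if and only if $G=\mathcal O(n^{(3-sd)/((s+1)d-1)})$ (Theorem~\ref{thm:std}). The lower bound caused by the gain holds for every target and simultaneously for all training times.
\item {\it Two Mechanisms Behind Branch Scaling.} Degeneration of the kernel harms an unscaled network only at polynomial depth. Growth of the random initial function destroys consistency already at logarithmic depth. In the kernel regime, branch scaling helps an ordinary ResNet mainly by controlling the second effect.
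\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:limit} describes the infinite-width limit under both initializations. The main theorems are stated in Section~\ref{sec:main}, and Section~\ref{sec:discussion} lists what is left open. All proofs are in the appendices.

\subsection{Related works}\label{sec:related}

\paragraph{Residual Branch Scaling and Deep Kernels}
\citet{huang2020} derived the RNTK and showed that it stays nondegenerate for small $\alpha$. \citet{belfer2024} found its eigenvalue decay at fixed depth and observed that it develops a spike when $\alpha$ is constant. Large-depth limits of tangent kernels are studied in \citep{hayou2019,hayou2021stable,buchanan2021}, and \citet{starnaud2025} stabilize the predictor of a deep feedforward network by scaling depth and stopping time with $n$. These papers do not give risk rates for growing depth. That a narrow spike in a kernel acts like a ridge penalty is the theme of \citet{haas2023}, and the same effect underlies our lower bound for mirrored networks.

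\paragraph{Generalization Ability of Wide Networks}
Minimax rates in the regime of \citet{jacot2018} were proved for ResNets of fixed depth by \citet{lai2023}, and for rapidly decaying $\alpha$ by \citet{yu2026}, who rely on the kernel regression theory of \citet{zhang2024}. More recently, Zhou et al.\ \citep{zhou2026a,zhou2026b} obtained optimal rates for deep networks of polynomial width. Their source and capacity conditions are assumptions on the tangent kernel of the given network, so the effect of depth on the risk over a fixed function class is not determined there.

\paragraph{The Effect of Random Initialization}
The work closest to Theorem~\ref{thm:std} is that of \citet{chen2024}. For feedforward networks of fixed depth on a $p$-dimensional domain, they treat the initial Gaussian process as a rough perturbation of the target. For smooth targets they prove an upper bound $n^{-3/(p+3)+\epsilon}$ and, on the sphere, a lower bound $n^{-3/(p+3)}$. We adopt this viewpoint. At fixed $(L,\alpha)$ we obtain the same exponent for ResNets, without the $\epsilon$. Our main addition is the exact dependence on $(L,\alpha)$, which shows when the architecture removes this barrier.

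\subsection{Notations and Settings}\label{sec:notation}

\paragraph{Fundamental Settings}
Let $d\ge2$. We observe $y_i=f_*(\x_i)+\varepsilon_i$ for $i=1,\dots,n$. The $\x_i$ are uniform on $\Sph$, the $\varepsilon_i$ are centered Gaussian with variance $\sigma^2>0$, and all are independent. We collect them in $\X$, $\y$ and $\eps$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability measure. The excess risk is $\cE(f)=\|f-f_*\|^2$. We equip $\R^n$ with $\langle\bm a,\bm b\rangle_n=\bm a^\top\bm b/n$, and put $Zf=(f(\x_i))_{i\le n}$ and $\|f\|_n=\|Zf\|_n$.

\paragraph{Spherical Harmonics}
Put $p=d-1$. The spherical harmonics of degree $k$ form a space of dimension $N_k\asymp(1+k)^{p-1}$, and $f_{[k]}$ is the component of $f$ in this space. The sum of the spaces of degree at most $k$ is $\Pi_k$, with orthogonal projection $P_k$. By the addition formula, the squares of an orthonormal basis of degree $k$ sum to the constant $N_k$.

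\paragraph{Other Notations}
Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $d$, $\sigma$ and the parameters $s,R$ of Assumption~\ref{ass:source}. We always assume that $n$ exceeds such a constant.

\section{Convergence of ResNet to Kernel Regression under Both Initializations}\label{sec:limit}

\subsection{Review of ResNet and RNTK}

\paragraph{Network Architecture and Initialization}
We use the network of \citep{huang2020,yu2026}, of width $m$ and depth $L\ge1$, with any $\alpha>0$:
\[
\x^{(0)}=\tfrac1{\sqrt m}(\bm A\x+\bm b),\qquad
\x^{(\ell)}=\x^{(\ell-1)}+\tfrac{\sqrt2\,\alpha}{m}\bm V^{(\ell)}\big(\bm W^{(\ell)}\x^{(\ell-1)}\big)_+,\qquad
f(\x,\bm\theta)=\bm v^\top\x^{(L)} .
\]
Under \emph{standard initialization} all entries are independent standard Gaussians. The trainable parameter $\bm\theta$ consists of the $m\times m$ matrices $\bm W^{(\ell)},\bm V^{(\ell)}$. The \emph{mirrored} network is $(f^{(1)}-f^{(2)})/\sqrt2$, where the two copies start from the same weights and are not tied during training.

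\paragraph{Training}
We run the gradient flow $\dot{\bm\theta}_t=-(4G)^{-1}\nabla_{\bm\theta}\frac12\|f(\X,\bm\theta_t)-\y\|_n^2$ and write $\fRN_t=f(\cdot,\bm\theta_t)$. The factor $(4G)^{-1}$ only fixes the unit of time, and matches the normalization of the kernel in \citep{yu2026}. Any absolutely continuous solution is allowed, with any value in $[0,1]$ for the derivative of the ReLU at zero.

\paragraph{Explicit Expression of the Kernels}
Let $\kappa_0(u)=1-\frac1\pi\arccos u$ and $\kappa_1(u)=u\kappa_0(u)+\frac1\pi\sqrt{1-u^2}$, so that $\kappa_1'=\kappa_0$. Put
\[
\eta=\frac{\alpha^2}{1+\alpha^2},\qquad \varphi(u)=(1-\eta)u+\eta\kappa_1(u),\qquad \psi(u)=\kappa_1(u)+u\kappa_0(u).
\]
With $u_0=u=(1+\x^\top\x')/2\in[0,1]$ and $u_\ell=\varphi(u_{\ell-1})$, define
\begin{equation}\label{eq:kernels}
\rb=\frac1{2L}\sum_{\ell=1}^L\psi(u_{\ell-1})\prod_{i=\ell}^{L-1}\varphi'(u_i),\qquad \Sigma=2(1+\alpha^2)^Lu_L .
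\end{equation}
We regard $\rb$ and $\Sigma$ as functions of $u$ or of $(\x,\x')$. The first is the normalized RNTK and satisfies $\rb(\x,\x)=1$. We use the following known fact \citep{huang2020,yang2020,yu2026}. For fixed $L,\alpha,\x,\x'$, at initialization and in probability as $m\to\infty$,
\begin{equation}\label{eq:init}
\x^{(\ell)\top}\x'^{(\ell)}\to2(1+\alpha^2)^\ell u_\ell,\qquad
\nabla_{\bm\theta}f(\x,\bm\theta_0)^\top\nabla_{\bm\theta}f(\x',\bm\theta_0)\to4G\,\rb(\x,\x').
\end{equation}

\subsection{The Risk Curve Converges Uniformly in Time}
Let $g_t(z)=\int_0^te^{-vz}\,dv$. For $t\in[0,\infty]$ define
\begin{equation}\label{eq:flow}
S_t\bm a=\tfrac1n\rb(\cdot,\X)\,g_t\big(\tfrac1n\rb(\X,\X)\big)\bm a,\qquad f_t=f_0+S_t(\y-Zf_0).
\end{equation}
For the mirrored network $f_0=0$. Under standard initialization $f_0$ is a centered Gaussian process with covariance $\Sigma$, independent of the data.

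\begin{proposition}\label{prop:limit}
Fix $L$, $\alpha$ and training data with distinct inputs. Under either initialization, as $m\to\infty$, the function $t\mapsto\cE(\fRN_t)$ converges in law to $t\mapsto\cE(f_t)$ with respect to the uniform norm on $[0,\infty)$.
\end{proposition}

For mirrored networks this is the content of Corollary 2.2 of \citep{yu2026}, and the analogue for feedforward networks is in \citep{chen2024}. Appendix~\ref{app:limit} gives a short proof for both cases.

\section{Sharp Effects of Residual Branch Scaling on Generalization}\label{sec:main}

To compare architectures, we need a class of targets that does not depend on $(L,\alpha)$.

\begin{assumption}[Source Condition]\label{ass:source}
For some $s>0$ and $R>0$, the target belongs to
\[
\cF=\Big\{f:\ \sum_{k\ge0}(1+k)^{sd}\|f_{[k]}\|^2\le R^2\Big\}.
\]
\end{assumption}

For $L=1$ the eigenvalues of $\rb$ are of order $(1+k)^{-d}$ (Proposition~\ref{prop:spectrum}). Up to the value of $R$, this is therefore the source condition of \citep{yu2026}, and its minimax rate is $\rho_n$. We measure an architecture by the risk of optimally tuned early stopping,
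\[
\inf_{t\in[0,\infty]}\ \sup_{f_*\in\cF}\ \E\,\cE(f_t),
\]
which we denote by $\Rmir$ for the mirrored network and by $\Rstd$ under standard initialization.

\subsection{Mirrored Networks Remain Optimal up to Polynomial Effective Depth}

\begin{theorem}\label{thm:mir}
Define
\[
T_*=n^{\frac1{(s+1)d-1}}\quad\text{if }d\in\{2,3\},\qquad\qquad
T_*=n^{1-\frac{\max\{sd/2,\;d-2\}}{(s+1)d-1}}\quad\text{if }d\ge4 .
\]
\begin{enumerate}
\item[(i)] Let $L\ge1$ and $\alpha>0$ depend on $n$ in an arbitrary way. Then $\Rmir=\mathcal O(\rho_n)$ if and only if $T=\mathcal O(T_*)$.
\item[(ii)] If $d\ge4$, then for all $L\ge1$ and $\alpha>0$,
\[
\Rmir\asymp\rho_n+\min\Big\{1,\frac Tn\Big\}^{\omega},\qquad\text{where }\omega=\min\Big\{2,\frac{sd}{d-2}\Big\}.
\]
\end{enumerate}
\end{theorem}

The critical scaling $\alpha=L^{-1/2}$ is thus optimal at every depth. Decay of $\alpha$ is not even needed: for $s=1$ and $d\ge4$, the network with $\alpha=1$ is optimal precisely when $L=\mathcal O(n^{(d+1)/(2d-1)})$. The failure at infinite depth found in Theorem 3.1 of \citep{yu2026} corresponds to the range $T\gtrsim n$ in part (ii).

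\subsection{Under Standard Initialization the Gain Determines the Rate}

\begin{theorem}\label{thm:std}
Let $d\ge2$, and define $G_*=n^{\frac{3-sd}{(s+1)d-1}}$ and $Q=(nG)^{\frac{d-1}{d+2}}$.
\begin{enumerate}
\item[(i)] Let $L\ge1$ and $\alpha>0$ depend on $n$ in an arbitrary way. Then $\Rstd=\mathcal O(\rho_n)$ if and only if $G=\mathcal O(G_*)$.
\item[(ii)] For all $L\ge1$ and $\alpha>0$,
\[
\Rstd\gtrsim\rho_n+\frac Qn=\rho_n+G^{\frac{d-1}{d+2}}\,n^{-\frac3{d+2}},
\]
and the reverse inequality holds whenever $Q/n\le1/\log n$.
\item[(iii)] If $Q\ge\log n$, then for every $f_*\in L^2$,
\[
\PP\Big(\inf_{t\ge0}\cE(f_t)\ge c\,Q/n\Big)\ge1-2e^{-Q}.
\]
\end{enumerate}
\end{theorem}

Part (iii) applies even to $f_*=0$, and even to an oracle that stops where the test error is smallest. The next statement returns to networks of finite width, in the form used in \citep{yu2026}.

\begin{corollary}\label{cor:finite}
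Let $(L,\alpha)$ depend on $n$. Suppose that the network is mirrored and $T=o(T_*)$, or that the initialization is standard and $G\le G_*$. There are deterministic stopping times $t_*$ with the following property. For every $\delta\in(0,1)$, all sufficiently large $n$, every $f_*\in\cF$ and all sufficiently large $m$,
\[
\cE(\fRN_{t_*})\le C\,n^{-\frac{sd}{(s+1)d-1}}\log(6/\delta)
\]
with probability at least $1-\delta$. If $T\le2$, then $t_*\asymp n^{d/((s+1)d-1)}$. Moreover, Theorem~\ref{thm:std}(iii) holds for $\fRN_t$, with $3e^{-Q}$ in place of $2e^{-Q}$, for all sufficiently large $m$.
\end{corollary}

Since $T\le2$ whenever $\alpha\le L^{-1/2}$, the corollary recovers Theorem 3.3 of \citep{yu2026} with no lower bound on the depth and with one factor $\log(6/\delta)$ fewer.

\subsection{Further Discussion}
For $\alpha=L^{-\gamma}$ with $\gamma\ge0$ we have $T\asymp1+L^{1-2\gamma}$. If $\gamma\ge1/2$, then $G\asymp L^{1-2\gamma}$. If $\gamma<1/2$, then $\log(1+G)\asymp L^{1-2\gamma}$. The depths at which the minimax rate is attained are therefore as follows.
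\begin{center}
\begin{tabular}{llll}
\toprule
 & Mirrored & Standard, $sd<3$ & Standard, $sd>3$\\
\midrule
$\gamma>1/2$ & every $L$ & every $L$ & $L^{2\gamma-1}\gtrsim1/G_*$\\
$\gamma=1/2$ & every $L$ & every $L$ & none\\
$\gamma<1/2$ & $L^{1-2\gamma}\lesssim T_*$ & $L^{1-2\gamma}$ up to a multiple of $\log n$ & none\\
\bottomrule
\end{tabular}
\end{center}
For smooth targets and standard initialization, the range $\gamma>1/2$ recommended in \citep{yu2026} is exactly the right one, and the table quantifies how large the depth must be. At $\gamma=1/2$ the signal propagates stably, yet the rate stays at $n^{-3/(d+2)}$. For $\alpha=1$ the risk diverges once $L\ge\frac{3}{d-1}\log_2n$, a depth at which the mirrored network with the same tangent kernel is still optimal.

\section{Discussion}\label{sec:discussion}

\paragraph{Conclusion}
We have characterized the depths and scaling factors for which wide, early-stopped ResNets are minimax optimal. The effective depth $T$ measures the degeneration of the tangent kernel and decides the mirrored case. The gain $G$ measures the roughness of the initial function and decides the standard case.

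\paragraph{Limitations}
As in the generalization theorem of \citep{yu2026}, the inputs are uniform on the sphere and the width is taken large after $n$, $L$ and $\alpha$. We do not quantify the required width. The upper bound in Theorem~\ref{thm:std}(ii) is proved only when $Q/n\le1/\log n$. For mirrored networks with $d\le3$ we determine the threshold, but not the rate beyond it. The lower bounds for mirrored networks concern deterministic stopping times.

\appendix

\section{Spectra of the Two Kernels}\label{app:spectra}

Throughout the appendices we write
\[
q=sd/2,\qquad k_*=n^{1/(2q+p)},\qquad\text{so that}\quad\rho_n=k_*^{-2q}=k_*^p/n .
\]
The mean value theorem and the inequality $\eta\le\log(1+\alpha^2)$ give
\begin{equation}\label{eq:elementary}
\Sigma(\x,\x)=2(1+\alpha^2)^L\le2(1+G),\qquad T=1+L\eta\le1+\log(1+G).
\end{equation}
The functions $\kappa_0,\kappa_1$ have nonnegative Taylor coefficients. Hence so do $\rb$ and $\Sigma$ as functions of $u$; this is the generating function viewpoint of \citep{liang2020}. We pass from derivatives to Taylor coefficients, and from these to eigenvalues.

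\subsection{Derivatives of the kernels}
The cubic law \eqref{eq:cubic} below is a version, uniform in $\alpha$ and $u$, of estimates familiar from \citep{hayou2019,huang2020,buchanan2021,yu2026}.

\begin{lemma}\label{lem:deriv}
For $u\in[0,1)$ and $w=(1-u)^{-1/2}$, with absolute constants,
\[
\rb'(u)\asymp\frac{Tw^3}{(w+T)^2},\qquad\Sigma''(u)\asymp\frac{Gw^5}{(w+T)^4}.
\]
\end{lemma}

\begin{proof}
Put $b(u)=1-\kappa_0(u)$ and $a(u)=\frac{\kappa_1(u)-u}{1-u}=\frac1{1-u}\int_u^1b$. On $[0,1)$ we have $b=\frac{\sqrt2}{\pi w}+\mathcal O(w^{-3})$, and
\[
0<a,b\le\tfrac12,\qquad a\asymp b\asymp w^{-1},\qquad b=\tfrac32a+\mathcal O(w^{-3}).
\]
Let $w_i=(1-u_i)^{-1/2}$. Then $w_{i+1}=w_i(1-\eta a(u_i))^{-1/2}$. It follows that $w_{i+1}-w_i\asymp\eta$, so $w_i\asymp w+i\eta$ and $w_L\asymp w+T$. Since $\varphi'=1-\eta b$,
\[
\log\big[\varphi'(u_i)(w_{i+1}/w_i)^3\big]=\log(1-\eta b(u_i))-\tfrac32\log(1-\eta a(u_i))=\mathcal O(\eta w_i^{-2}).
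\]
Comparison of $\eta w_i^{-2}$ with $w_i^{-1}-w_{i+1}^{-1}$ gives, for $0\le j\le\ell$,
\begin{equation}\label{eq:telescope}
\eta\sum_{i=j}^{\ell-1}w_i^{-2}\asymp\frac1{w_j}-\frac1{w_\ell}\asymp\frac{(\ell-j)\eta}{w_jw_\ell}.
\end{equation}
The middle expression is at most $1$. Therefore
\begin{equation}\label{eq:cubic}
\prod_{i=j}^{\ell-1}\varphi'(u_i)\asymp(w_j/w_\ell)^3,\qquad\text{and in particular}\quad \frac{du_\ell}{du}\asymp(w/w_\ell)^3.
\end{equation}
On $[0,1)$ we also have $\varphi'\asymp\psi\asymp1$, $\psi'\asymp w$ and $\varphi''\asymp\eta w$. Differentiating \eqref{eq:kernels} produces only nonnegative terms, so \eqref{eq:telescope} and \eqref{eq:cubic} yield
\[
\rb'(u)\asymp\frac1L\sum_{\ell=1}^L\frac{w_\ell^3w^3}{w_L^3}\Big[w_{\ell-1}^{-2}+\eta\sum_{i=\ell}^{L-1}w_i^{-2}\Big]
\asymp\frac{w^3}{Lw_L^3}\sum_{\ell=1}^L\Big[w_\ell+(L-\ell)\eta\frac{w_\ell^2}{w_L}\Big]
\asymp\frac{w^3\,(1+(L-1)\eta)}{w_L^2}.
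\]
For the lower bound in the last step, when $L\ge2$, keep the terms with $L/4\le\ell\le3L/4$. As $1+(L-1)\eta\asymp T$, the first claim follows. Similarly,
\[
\frac{d^2u_L}{du^2}=\frac{du_L}{du}\sum_{i=0}^{L-1}\frac{\varphi''(u_i)}{\varphi'(u_i)}\frac{du_i}{du}\asymp\frac{w^6}{w_L^3}\,\eta\sum_{i=0}^{L-1}w_i^{-2}\asymp\frac{L\eta\,w^5}{w_L^4}.
\]
Since $L\eta(1+\alpha^2)^L=G$, this is the second claim.
\end{proof}

\subsection{Taylor coefficients and eigenvalues}
The next lemma is a standard Tauberian argument (cf.\ \citep{dehaan1985}). We include the proof because we need uniform constants.

\begin{lemma}\label{lem:tauber}
Let $F(u)=\sum_jc_ju^j$ with $c_j\ge0$, and let $r\in\{1,2\}$. Suppose that $F^{(r)}(1-1/J)\asymp U(J)$ for all real $J\ge1$, where $J^{-1/2}U(J)$ is nondecreasing and $J^{-5/2}U(J)$ is nonincreasing. Then there is $A>1$ such that for all $J\ge1$,
\[
\sum_{r\le j\le J}j^rc_j\lesssim U(J),\qquad\sum_{J\le j<AJ}j^rc_j\gtrsim U(J).
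\]
The number $A$ and the constants depend only on the constants in the hypothesis.
\end{lemma}

\begin{proof}
For the first bound, evaluate $F^{(r)}$ at $u=1-1/(2J)$, where $u^j\ge1/2$ for $j\le J$. For the second, evaluate it at $1-1/(MJ)$ with $M\ge2$. By the first bound, the terms with $j<J$ contribute at most $CU(J)\le CM^{-1/2}U(MJ)$. For $i\ge0$, the terms with $2^iM^2J\le j<2^{i+1}M^2J$ contribute at most $C(2^{i+1}M)^{5/2}e^{-2^iM}U(MJ)$. For a large constant $M$, all these terms together make up at most half of the total. The remaining terms give the claim with $A=M^2$.
\end{proof}

Let $\mu_k$ and $\nu_k$ be the eigenvalues of $\rb$ and $\Sigma$ on harmonics of degree $k$.

\begin{proposition}\label{prop:spectrum}
The sequences $(\mu_k)_{k\ge0}$ and $(\nu_k)_{k\ge0}$ are nonincreasing. For $k\ge1$,
\[
\mu_k\asymp\frac{Tk^{1-p}}{(k+T)^2}\quad\text{if }p\ge2,\qquad\qquad\mu_k\asymp\frac{T\log(2+T/k)}{(k+T)^2}\quad\text{if }p=1 .
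\]
For $k\ge2$, we have $Gk^{1-p}(k+T)^{-4}\lesssim\nu_k\lesssim Gk^{-p-3}$.
\end{proposition}

\begin{proof}
Let $\Lambda_{j,k}$ be the eigenvalue of the kernel $u^j$ in degree $k$. It vanishes for $k>j$. For uniform $\x'$, the variable $u$ has the law $\mathrm{Beta}(p/2,p/2)$. The Funk--Hecke and Rodrigues formulas and $k$ integrations by parts give, for $k\le j$,
\[
\Lambda_{j,k}=\frac{\Gamma(p)}{\Gamma(p/2)}\,\frac{j!}{(j-k)!}\,\frac{\Gamma(j+p/2)}{\Gamma(j+k+p)}=\Lambda_{j,0}\prod_{i=0}^{k-1}\frac{j-i}{j+p+i},\qquad\Lambda_{j,0}\asymp(1+j)^{-p/2}.
\]
This is nonincreasing in $k$, which proves the first assertion. The $i$-th factor is at most $e^{-(2i+1)/(dj)}$. If $j\ge k^2$, it is at least $e^{-2p(2i+1)/j}$. Hence, for $j,k\ge1$,
\[
\Lambda_{j,k}\lesssim j^{-p/2}e^{-k^2/(dj)},\qquad\qquad\Lambda_{j,k}\gtrsim j^{-p/2}\quad\text{if }j\ge k^2 .
\]
By Lemma~\ref{lem:deriv}, Lemma~\ref{lem:tauber} applies to $\rb=\sum_jc_ju^j$ with $r=1$ and $U(J)=TJ^{3/2}(\sqrt J+T)^{-2}$. Put $h(w)=Tw^{1-p}(w+T)^{-2}$. We split $\mu_k=\sum_jc_j\Lambda_{j,k}$ into the blocks $[A^ik^2,A^{i+1}k^2)$ for the lower bound, and $(4^{i-1}k^2,4^ik^2]$ for the upper bound. This gives
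\[
\sum_{i\ge0}h(A^{i/2}k)\lesssim\mu_k\lesssim\sum_{i\in\mathbb Z}e^{-4^{-i}/d}\,h(2^ik).
\]
The terms with $i<0$ sum to $\mathcal O(h(k))$, since there $h(2^ik)\le2^{-id}h(k)$. If $p\ge2$, the terms with $i\ge0$ decrease geometrically. If $p=1$, the number of terms of order $h(k)$ is of order $\log(2+T/k)$, and the later terms decrease geometrically. This proves the estimate of $\mu_k$.

For $\Sigma$ take $r=2$ and $U(J)=GJ^{5/2}(\sqrt J+T)^{-4}$. Only $j\ge2$ contributes when $k\ge2$. The last display then holds for $\nu_k$ with $h(w)=Gw^{1-p}(w+T)^{-4}\le Gw^{-p-3}$, which gives both bounds.
\end{proof}

We record three consequences. For $k\ge1$ and $J\ge1$,
\begin{equation}\label{eq:conseq}
\mu_k\lesssim Tk^{-d}\ \ (\text{with $\asymp$ if }k\ge T),\qquad
\tau_k:=\sum_{j>k}N_j\mu_j\le\min\Big\{1,\frac{CT}k\Big\},\qquad
\sum_{1\le j\le J}c_j\lesssim\frac{\sqrt J}T .
\end{equation}
Here $c_j$ are the Taylor coefficients of $\rb$. The last bound follows from $U(J)\le J^{3/2}/T$ by dyadic summation.

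\section{Upper Bounds in Theorems \ref{thm:mir} and \ref{thm:std}}\label{app:upper}

Let $\cH$ be the reproducing kernel Hilbert space of $\rb$, with $\|h\|_\cH^2=\sum_k\|h_{[k]}\|^2/\mu_k$. Let $\cK$ be the integral operator of $\rb$, so that $\|h\|=\|\cK^{1/2}h\|_\cH$. We view $Z$ as an operator from $\cH$ to $(\R^n,\|\cdot\|_n)$ and put $\hK=Z^*Z$. Then
\[
\hK h=\tfrac1n\textstyle\sum_ih(\x_i)\rb(\cdot,\x_i),\qquad ZZ^*=\tfrac1n\rb(\X,\X),\qquad S_t=g_t(\hK)Z^*,\qquad S_tZ=1-e^{-t\hK}\ \text{ on }\cH .
\]
Results for a fixed kernel, such as \citep{zhang2024}, cannot be applied, because our kernel changes with $n$ and most of its trace may sit in the spike. We treat low and high degrees separately, in the spirit of \citep{bartlett2020,barzilai2024}.

\subsection{A sampling inequality}
We use the matrix Chernoff bounds \citep[Theorem 1.1]{tropp2012} in the following form. If $\bm M$ is a sum of independent positive semidefinite $a\times a$ matrices of norm at most $b$, then
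\[
\PP\big(\lambda_{\min}(\bm M)\le\tfrac12\lambda_{\min}(\E\bm M)\big)\le ae^{-\lambda_{\min}(\E\bm M)/(8b)},\qquad
\PP(\|\bm M\|\ge v)\le a2^{-v/b}\quad\text{for }v\ge6\|\E\bm M\|.
\]
Applied to feature vectors, the second bound has the following consequence.
\begin{itemize}
\item[($*$)] Consider a positive semidefinite dot-product kernel of degree at most $n^4$, with eigenvalues at most $\mu$ and diagonal at most $\tau$. With probability at least $1-n^{-7}$, its Gram matrix has norm $\lesssim n\mu+\tau\log n$.
\end{itemize}

\begin{lemma}\label{lem:sampling}
Let $T\le n$ and $D=\lfloor c_0(n/\log n)^{1/p}\rfloor$, where $c_0$ is a small constant. With probability at least $1-n^{-6}$,
\[
\|h\|^2\lesssim\|h\|_n^2+\lambda\|h\|_\cH^2\quad\text{for all }h\in\cH,\qquad\text{where }\lambda=\mu_D+\frac{\tau_D\log n}n .
\]
If moreover $T\ge n^{1/p+\epsilon}$ for a fixed $\epsilon>0$, the same holds with $\lambda=\mu_D+1/n$ and constants depending also on $\epsilon$.
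\end{lemma}

\begin{proof}
Apply the first Chernoff bound to an orthonormal basis of $\Pi_D$, with $a=b=\dim\Pi_D$. For small $c_0$, with probability at least $1-n^{-7}$, we have $\|h_1\|^2\le2\|h_1\|_n^2$ on $\Pi_D$. Writing $h_2=h-P_Dh$, we get
\[
\|h\|^2\le4\|h\|_n^2+4\|h_2\|_n^2+\mu_D\|h\|_\cH^2,\qquad\|h_2\|_n^2\le\tfrac1n\|\rb^{>D}(\X,\X)\|\,\|h\|_\cH^2 .
\]
Here the superscript $>D$ denotes the part of a kernel in harmonic degrees above $D$. The degrees above $n^4$ contribute at most $n\tau_{n^4}\lesssim Tn^{-3}\lesssim\mu_D$ to the norm of the Gram matrix. Applying ($*$) to the remaining degrees proves the first claim.

For the second claim, let $J=(T/\log n)^2$, $r_1=\sum_{j\le J}c_ju^j$ and $r_2=\rb-r_1$. The kernel $r_1^{>D}$ has degree at most $n^2$ and eigenvalues at most $\mu_D$. By \eqref{eq:conseq}, its diagonal is $\lesssim1/\log n$. By ($*$), its Gram matrix has norm $\lesssim n\mu_D+1$.

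The Gram matrix of $r_2^{>D}$ is dominated, as a quadratic form, by that of $r_2$. Since $u=1-|\x-\x'|^2/4$, we have $0\le r_2\le u^J\le e^{-J|\x-\x'|^2/4}$. This is at most $1/n$ when $|\x-\x'|>\varrho:=2(\log n)^{3/2}/T$. The probability that some input has $M$ other inputs within distance $\varrho$ is at most $n(Cn\varrho^p)^M$, which is below $n^{-7}$ for a constant $M=M(\epsilon)$. Outside this event, every row sum of $r_2(\X,\X)$ is at most $M+1$, and hence so is its norm.
\end{proof}

\subsection{Comparison with the population flow}
For $0<t<\infty$, an integer $k\ge1$ and a constant $B\ge1$, define
\[
\Omega=\big\{\|h\|^2\le B(\|h\|_n^2+t^{-1}\|h\|_\cH^2)\text{ for all }h\in\cH\big\},\qquad
\cN=\dim\Pi_k+t^2\sum_{j>k}N_j\mu_j^2 .
\]
For $f\in L^2$ put $\Delta_tf=f-S_tZf-e^{-t\cK}f$. By \eqref{eq:flow},
\begin{equation}\label{eq:decomp}
f_t-f_*=S_t\eps-e^{-t\cK}(f_*-f_0)-\Delta_t(f_*-f_0).
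\end{equation}
We bound $\Delta_t$ by a contour integral, a technique brought to spectral algorithms by \citet{li2024}.

\begin{lemma}\label{lem:flow}
On $\Omega$ we have $\E[\|S_t\eps\|^2\mid\X]\lesssim\cN/n$. For every deterministic $f\in L^2$,
\begin{align}
\E\big[\mathbf 1_\Omega\|\Delta_tf\|^2\big]&\lesssim\Big(\frac{\cN}n+\frac{t^2\tau_k^2}{n^2}\Big)\|(1+t\cK)^{-1}f\|^2,\label{eq:fluct}\\
\E\big[\mathbf 1_{\Omega^c}\|f-S_t(Zf+\eps)\|^2\big]&\lesssim\PP(\Omega^c)(1+t)(1+\|f\|^2).\label{eq:bad}
\end{align}
\end{lemma}

\begin{proof}
We always have $\|S_t\bm a\|\le\|S_t\bm a\|_\cH\le\sqrt t\,\|\bm a\|_n$. The event $\Omega$ is invariant under simultaneous rotation of the inputs, so it is independent of each single $\x_i$. These two facts give \eqref{eq:bad}.

On $\Omega$ we have $\cK\preceq B(\hK+1/t)$ on $\cH$. Since $(z+1/t)z\,g_t(z)^2\le2$ for $z\ge0$, the operator $S_t:\R^n\to L^2$ has squared norm at most $2B$. Its Hilbert--Schmidt norm therefore satisfies
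\[
\|P_kS_t\|_{\mathrm{HS}}^2\le2B\dim\Pi_k,\qquad
\|(1-P_k)S_t\|_{\mathrm{HS}}^2\le t^2\|(1-P_k)Z^*\|_{\mathrm{HS}}^2=t^2s_k,\qquad s_k:=\sum_{j>k}N_j\mu_j^2 .
\]
As $\E[\|S_t\eps\|^2\mid\X]=\sigma^2\|S_t\|_{\mathrm{HS}}^2/n$, the first claim follows.

Both sides of \eqref{eq:fluct} are continuous in $f\in L^2$, so we may assume that $f$ is a polynomial. Let $\Gamma$ consist of the two rays $-1/t+e^{\pm i\pi/4}[0,\infty)$. For $z\in\Gamma$ and $v\ge0$ we have $|z-v|\ge(v+1/t)/\sqrt2$. Also $\int_\Gamma|e^{-tz}||dz|\lesssim1/t$. In the complexification of $\cH$, the resolvent identity gives
\begin{equation}\label{eq:contour}
\Delta_tf=(e^{-t\hK}-e^{-t\cK})f=\frac1{2\pi i}\int_\Gamma e^{-tz}(z-\hK)^{-1}(\hK-\cK)(z-\cK)^{-1}f\,dz .
\end{equation}
Fix $z\in\Gamma$. The function $h=(z-\cK)^{-1}f$ is deterministic and satisfies $\|h\|\le\sqrt2\,t\|(1+t\cK)^{-1}f\|$. Write $(\hK-\cK)h=\xi_1+\xi_2$, where $\xi_1$ is the projection onto $\Pi_k$.

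\emph{Low degrees.} Let $\pi_k$ be the integral kernel of $P_k$. Then $\xi_1=\cK\zeta$, where $\zeta=\frac1n\sum_ih(\x_i)\pi_k(\cdot,\x_i)-P_kh$. This is a centered i.i.d.\ average, so $\E\|\zeta\|^2\le\dim\Pi_k\,\|h\|^2/n$. On $\Omega$,
\[
\|(z-\hK)^{-1}\xi_1\|=\big\|\cK^{1/2}(z-\hK)^{-1}\cK^{1/2}\,\cK^{1/2}\zeta\big\|_\cH\le\sqrt2\,B\|\zeta\| .
\]

\emph{High degrees.} We have $(z-\hK)^{-1}\xi_2=z^{-1}\big(\xi_2+(z-\hK)^{-1}Z^*Z\xi_2\big)$. On $\Omega$, the operator $(z-\hK)^{-1}Z^*:\R^n\to L^2$ has squared norm at most $B\sup_{v\ge0}(v+1/t)v/|z-v|^2\le2B$. Hence
\[
\|(z-\hK)^{-1}\xi_2\|\lesssim t\,(\|\xi_2\|+\|\xi_2\|_n).
\]
The function $\xi_2$ is the centered average of the $h(\x_i)\rb^{>k}(\cdot,\x_i)$, so $\E\|\xi_2\|^2\le s_k\|h\|^2/n$. In $\xi_2(\x_1)$, the term $i=1$ equals $n^{-1}[\tau_kh-\cK(1-P_k)h](\x_1)$. Given $\x_1$, the other terms are independent and centered. Since $0\preceq\cK(1-P_k)\preceq\tau_k$,
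\[
\E\|\xi_2\|_n^2=\E|\xi_2(\x_1)|^2\le(\tau_k^2/n^2+s_k/n)\|h\|^2 .
\]
Inserting these bounds into \eqref{eq:contour} and using Minkowski's inequality proves \eqref{eq:fluct}.
\end{proof}

\subsection{Choice of the stopping time}

\begin{lemma}\label{lem:time}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $T\le k\le2(n/\log n)^{1/p}$;
\item[(b)] $p\ge3$, $k_*\le T\le n$ and $k=\lceil\min\{k_*,(n/T)^{1/(p-1)}\}\rceil$.
\end{itemize}
Let $t=a/\mu_k$. For suitable constants $a$ and $B$, we have $t\lesssim n^2$, $\cN\lesssim k^p$, $\PP(\Omega^c)\le n^{-6}$ and
\begin{equation}\label{eq:learned}
t\mu_j\ge q\log\frac{2k}{1+j}\quad(0\le j\le k),\qquad\qquad\sup_{f\in\cF}\|e^{-t\cK}f\|^2\lesssim k^{-2q}.
\end{equation}
In case (a), $t\tau_k\lesssim k^p$. In case (b), $(t/n)^2\|(1+t\cK)^{-1}f\|^2\lesssim(T/n)^\omega$ for all $f\in\cF$.
\end{lemma}

\begin{proof}
Let $1\le j\le k$. If $p\ge2$, then $\mu_j/\mu_k\gtrsim(k/j)^{p-1}\gtrsim\log(2k/j)$. If $p=1$, we are in case (a), and $v:=k/(j+T)\ge1/2$. Then
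\[
\mu_j/\mu_k\gtrsim v^2\log(2+T/j)\gtrsim\log(2v)+\log(1+T/j)=\log(2k/j).
\]
Together with $\mu_0\ge\mu_1$, this gives the first part of \eqref{eq:learned} for large $a$. It implies $(1+j)^{-2q}e^{-2t\mu_j}\le k^{-2q}$ for all $j\ge0$, which is the second part.

\emph{Case (a).} By \eqref{eq:conseq}, $t\asymp k^d/T\lesssim n^2$ and $t\mu_j\asymp(k/j)^d$ for $j\ge T$. Hence $\cN\lesssim k^p$ and $t\tau_k\lesssim k^p$. The first value of $\lambda$ in Lemma~\ref{lem:sampling} is $\lesssim TD^{-d}\lesssim1/t$, because $k\lesssim D$. This bounds $\PP(\Omega^c)$.

\emph{Case (b).} Now $k\le2T$, so $t\asymp Tk^{p-1}\lesssim n$ and $t\mu_j\lesssim(k/j)^{p-1}$. Hence $\cN\lesssim k^p+k^{2p-2}\sum_{j>k}j^{1-p}\lesssim k^p$, where we used $p\ge3$. Also $k\le D$, so $\mu_D\lesssim1/t$. Define $\epsilon>0$ by $2\epsilon=\frac{p-1}p-\frac{p-1}{2q+p}$. If $T\ge n^{1/p+\epsilon}$, the second value of $\lambda$ in Lemma~\ref{lem:sampling} is $\lesssim1/t$. Otherwise $t\lesssim n^{1/p+\epsilon}k_*^{p-1}=n^{1-\epsilon}$, and the first value is $\lesssim1/t$ because $\tau_D\le1$.

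Finally, $(1+t\mu_j)^{-1}\lesssim\min\{1,(1+j)/k\}^{p-1}$ for all $j\ge0$. For $f\in\cF$ this gives
\[
(t/n)^2\|(1+t\cK)^{-1}f\|^2\lesssim(T/n)^2\,k^{2\max\{p-1-q,\,0\}}\lesssim(T/n)^\omega,
\]
since $k\lesssim(n/T)^{1/(p-1)}$ and $\omega=\min\{2,2q/(p-1)\}$.
\end{proof}

\subsection{Proof of the upper bounds}

\paragraph{Mirrored networks}
Combine \eqref{eq:decomp}, for $f_0=0$, with Lemmas~\ref{lem:flow} and~\ref{lem:time}. Uniformly over $\cF$,
\[
\E\,\cE(f_t)\lesssim k^{-2q}+\frac{k^p}n\quad\text{in case (a)},\qquad
\E\,\cE(f_t)\lesssim k^{-2q}+\frac{k^p}n+\Big(\frac Tn\Big)^\omega\quad\text{in case (b)}.
\]
If $T=\mathcal O(k_*)$, case (a) with $k=\lceil\max\{k_*,T\}\rceil$ gives the bound $\mathcal O(\rho_n)$. This proves sufficiency in Theorem~\ref{thm:mir}(i) for $d\le3$, and the upper bound in (ii) for $T\le k_*$. If $d\ge4$ and $k_*\le T\le n$, case (b) gives the upper bound in (ii), because $k\lesssim k_*$ and $k^{-2q}\le\rho_n+(T/n)^\omega$. If $T>n$, take $t=0$.

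\paragraph{Standard initialization}
Let $Q\le n/\log n$ and $k=\lceil\max\{k_*,(nG)^{1/(p+3)}\}\rceil$. Then
\[
k^p/n\asymp\rho_n+Q/n,\qquad k^{-2q}\le k^p/n,\qquad Gk^{-3}\le k^p/n .
\]
We have $G\le n^3$, so $T\lesssim\log n$ by \eqref{eq:elementary}. Thus $T^4\le k$, and case (a) applies.

The component of $f_0$ in degree $j$ has expected squared norm $N_j\nu_j$. For $j\ge T$ (so $j\ge2$) this is $\lesssim Gj^{-4}$, and
\[
\sum_{j\ge T}N_j\nu_je^{-2t\mu_j}\le\sum_{j\ge T}\frac{N_j\nu_j}{(1+t\mu_j)^2}\lesssim G\sum_{j\ge1}j^{-4}\min\{1,j/k\}^4\lesssim Gk^{-3}.
\]
For $j<T$ we have $t\mu_j\ge t\mu_{\lceil T\rceil}\gtrsim(k/T)^2\ge k^{3/2}$, and these degrees carry total variance at most $2(1+G)$. Consequently
\begin{equation}\label{eq:gp}
\E\|e^{-t\cK}f_0\|^2\lesssim Gk^{-3}+(1+G)e^{-ck^{3/2}}\lesssim\frac{k^p}n,\qquad
\E\|(1+t\cK)^{-1}f_0\|^2\lesssim(1+G)k^{-3}=o(1).
\end{equation}
Condition on $f_0$ and apply Lemma~\ref{lem:flow} to $f=f_*-f_0$. The event $\Omega^c$ contributes $\lesssim n^{-6}n^2n^3=1/n$. By \eqref{eq:decomp}, \eqref{eq:learned} and \eqref{eq:gp}, we get $\E\,\cE(f_t)\lesssim k^p/n$. This is the upper bound in Theorem~\ref{thm:std}(ii). \qed

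\section{Lower Bounds in Theorems \ref{thm:mir} and \ref{thm:std}}\label{app:lower}

\subsection{The fitted fraction of a harmonic}
Fix $t\in[0,\infty]$. For a harmonic $Y$ of degree $k$ with $\|Y\|=1$, let
\[
\beta_Y=\E\langle S_tZY,Y\rangle=\mu_k\,\E\langle g_t(ZZ^*)ZY,ZY\rangle_n .
\]

\begin{lemma}\label{lem:beta}
Under either initialization, with $Y'$ running over an orthonormal basis of harmonics,
\begin{equation}\label{eq:biasvar}
\sup_{f_*\in\cF}\E\,\cE(f_t)\gtrsim(1+k)^{-2q}(1-\beta_Y)^2+\frac1n\sum_{Y'}\beta_{Y'}^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:jensen}
\frac{\mu_k}{\mu_k+1/n+1/t}\le\beta_Y\le t\mu_k .
\end{equation}
Finally, there are constants $C_1\ge1$ and $c_1\in(0,1)$ such that
\begin{equation}\label{eq:spike}
1-\beta_Y\ge\frac{c_1}{1+n\mu_k}\qquad\text{whenever }T^p\ge C_1n\text{ and }k\le2T .
\end{equation}
\end{lemma}

\begin{proof}
Take $f_*=R(1+k)^{-q}Y$. As $\eps$ and $f_0$ are centered given $\X$, Jensen's inequality gives the first term in \eqref{eq:biasvar}. The risk is also at least $\E\|S_t\eps\|^2$. Write $\langle S_t\bm a,Y'\rangle=\langle\bm w,\bm a\rangle_n$. Then $\E\langle S_t\eps,Y'\rangle^2=\sigma^2\E\|\bm w\|_n^2/n$, while $\beta_{Y'}^2\le\E\|\bm w\|_n^2$ by Cauchy--Schwarz. This gives the second term.

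The expected spectral measure of $ZZ^*$ at the vector $ZY$ is a probability measure with mean $1/n+(1-1/n)\mu_k$. The function $g_t$ is convex and satisfies $(z+1/t)^{-1}\le g_t(z)\le t$. Jensen's inequality gives \eqref{eq:jensen}.

To prove \eqref{eq:spike}, we build an interpolant of $Y$ of smaller norm. Take the indicator of the union of the caps of radius $2/T$ around the inputs. Let $\chi$ be its convolution with a smooth zonal probability density at scale $1/T$, supported in a cap of radius $1/T$. Then $0\le\chi\le1$, $\chi(\x_i)=1$, and $|\nabla^j\chi|\lesssim T^j$ for $j\le2d$. A fixed point lies in the support of $\chi$ with probability at most $CnT^{-p}$. For large $C_1$ this is at most $1/4$, so $\E\langle Y,Y\chi\rangle\le1/4$.

By Proposition~\ref{prop:spectrum}, $\mu_j^{-1}\lesssim T^p(1+(j/T)^{4d})$ for all $j\ge0$. The spherical Laplacian $\Delta_{\mathbb S}$ has eigenvalue $-j(j+p-1)$ in degree $j$. Hence $\|h\|_\cH^2\lesssim T^p(\|h\|^2+T^{-4d}\|\Delta_{\mathbb S}^dh\|^2)$ for smooth $h$. Since $\|\nabla^jY\|\lesssim(1+k)^j\lesssim T^j$, the Leibniz rule and Fubini's theorem give
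\[
\E\|Y\chi\|_\cH^2\lesssim T^p\cdot nT^{-p}=n .
\]
For $b\in[0,1]$ let $h=(1-b)Y+bY\chi$. Then $Zh=ZY$, and $S_tZ$ is a contraction of $\cH$. Thus $\langle S_tZY,Y\rangle^2\le\mu_k\|S_tZh\|_\cH^2\le\mu_k\|h\|_\cH^2$, and
\[
\beta_Y^2\le(1-b)^2+\tfrac b2+Cb^2n\mu_k=1-\tfrac32b+b^2(1+Cn\mu_k).
\]
The choice $b=\frac12(1+Cn\mu_k)^{-1}$ gives $\beta_Y\le1-b/2$.
\end{proof}

Either some basis element of degree at most $\lceil k_*\rceil$ has $\beta_Y\le1/2$, or none does. In both cases \eqref{eq:biasvar} yields the familiar bound
\begin{equation}\label{eq:minimax}
\Rmir\gtrsim\rho_n,\qquad\Rstd\gtrsim\rho_n .
\end{equation}

\subsection{Completion of the proof of Theorem \ref{thm:mir}}

\paragraph{The case $d\ge4$}
If $T^p<C_1n$, then $(T/n)^\omega\lesssim n^{-\min\{2(p-1),2q\}/p}\le\rho_n$, and \eqref{eq:minimax} suffices. Otherwise we use $\mu_k\lesssim k^{1-p}/T$ in \eqref{eq:spike} and \eqref{eq:biasvar} to get
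\[
\Rmir\gtrsim k^{-2q}\big(1+nk^{1-p}/T\big)^{-2}\qquad\text{for }1\le k\le2T .
\]
The choice $k=1$ gives $\min\{1,T/n\}^2$. The choice $k=\lceil(n/T)^{1/(p-1)}\rceil\le2T$ gives $\min\{1,T/n\}^{2q/(p-1)}$. This proves (ii). Part (i) follows, because $(T_*/n)^\omega=\rho_n$.

\paragraph{The case $d\le3$}
Here $T_*=k_*$, and only necessity remains. Suppose that $T\ge k_*$ and that some $t$ has worst-case risk at most $A\rho_n$. We show that $T/k_*$ is bounded in terms of $A$ for large $n$.

Let $k=\lfloor c_Ak_*\rfloor$, with $c_A\in(0,1)$ small depending on $A$. By \eqref{eq:biasvar}, harmonics of degree $k$ satisfy $1-\beta_Y\le c_1/2$. Then \eqref{eq:jensen} gives $1/t\le2\mu_k$. We also have $1/n\lesssim\mu_k$. If $T^p\ge C_1n$, this follows from \eqref{eq:spike}, and otherwise from $\mu_k\gtrsim k^{1-p}/T\ge T^{-p}$. By \eqref{eq:jensen}, every harmonic $Y'$ of degree $j\ge k$ therefore has $\beta_{Y'}\gtrsim\mu_j/\mu_k$. Now \eqref{eq:biasvar} and Proposition~\ref{prop:spectrum} give
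\[
Ak_*^p\gtrsim\sum_{k\le j\le T}N_j\Big(\frac{\mu_j}{\mu_k}\Big)^2\gtrsim
\begin{cases}k^2\log(T/k),&p=2,\\ (T-k)/\log^2(2+T/k),&p=1.\end{cases}
\]
In both cases $T/k$ is bounded in terms of $A$. \qed

\subsection{Completion of the proof of Theorem \ref{thm:std}}
We prove (iii). Training sees $f_0$ only through the noisy residual $\y-Zf_0$, so it cannot cancel the part of $f_0$ that this residual leaves undetermined. This is the idea behind lower bounds for Gaussian process regression \citep{opper1998}. We combine it with a covering of the whole training trajectory.

Let $k=\lceil(nG)^{1/(p+3)}\rceil\ge2$ and $M=\dim\Pi_k\asymp Q$. By \eqref{eq:elementary}, $T\lesssim k$. Proposition~\ref{prop:spectrum} then gives $\nu_j\ge\nu_k\gtrsim Gk^{-p-3}\gtrsim1/n$ for all $j\le k$.

Fix an orthonormal basis of $\Pi_k$ consisting of harmonics, and let $\bm\Phi\in\R^{n\times M}$ contain its values at the inputs. Each row of $\bm\Phi$ has squared length $M$. Let $\bm z\in\R^M$ be the coefficient vector of $P_kf_0$. Its entries are independent Gaussians with variances $\nu_j$, and it is independent of $(1-P_k)f_0$.

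Condition on $\X$, on $(1-P_k)f_0$ and on $\bm\Phi\bm z-\eps$. These determine $\y-Zf_0$. Hence they determine the coefficient vector $\bm c(t)$ of $P_k(f_*-S_t(\y-Zf_0))$, and
\[
\cE(f_t)\ge|\bm z-\bm c(t)|^2\qquad\text{for all }t .
\]
The conditional law of $\bm z$ is Gaussian with precision matrix $\operatorname{diag}(1/\nu_j)+\bm\Phi^\top\bm\Phi/\sigma^2$, whose trace is $\lesssim nM$. By the inequality of arithmetic and geometric means, the conditional density is at most $(Cn)^{M/2}$. Put $h=\epsilon/\sqrt n$ with $\epsilon\in(0,1)$. A ball of radius $2h\sqrt M$ has volume at most $(Ch)^M$, and hence conditional probability at most $(C\epsilon)^M$.

Let $b=e^Q\sqrt{2(1+G)}$ and $b'=b+h\sqrt M$. By Markov's inequality and \eqref{eq:elementary}, $\PP(|\bm z|>b)\le e^{-2Q}$. The derivative of each coordinate of $\bm c(t)$ is a linear combination of at most $n$ real exponentials. It vanishes identically or has at most $n-1$ zeros, so each coordinate has at most $n$ monotone pieces.

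Partition $\R^M$ into half-open cubes of side $h$. Counting the changes of cube coordinate by coordinate, we see that the part of the curve inside $[-b',b']^M$ meets at most
\[
1+Mn(2b'/h+2)\le\epsilon^{-1}e^{CM}
\]
cubes. Here we used $n\le e^Q$ and $G\le Q^4$. If $|\bm z|\le b$ and $|\bm z-\bm c(t)|\le h\sqrt M$ for some $t$, then $\bm z$ lies within $2h\sqrt M$ of the center of one of these cubes. Therefore
\[
\PP\Big(\inf_t\cE(f_t)<\epsilon^2M/n\Big)\le e^{-2Q}+\epsilon^{-1}e^{CM}(C\epsilon)^M\le2e^{-Q}
\]
for a small constant $\epsilon$, since $M\ge2$ and $M\asymp Q$. This proves (iii).

If $Q\ge\log n$, the lower bound in (ii) follows from (iii) and \eqref{eq:minimax}. If $Q<\log n$, then $Q/n\lesssim\rho_n$ and \eqref{eq:minimax} suffices. Finally, $Q/n=\rho_n(G/G_*)^{p/(p+3)}$ and $\rho_n\log n\to0$, so (ii) implies (i). \qed

\section{Proofs for Networks of Finite Width}\label{app:limit}

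\subsection{Proof of Proposition \ref{prop:limit}}
The argument is the usual one for lazy training (cf.\ \citep{allenzhu2019,chen2024,yu2026}). In this proof constants may depend on $L$, $\alpha$, the data and the radius $\varrho$ below. We treat standard initialization. For the mirrored network, apply the first step to each copy and replace the initial function by zero.

\emph{Stability of the gradient.} Fix $\varrho>0$ and consider the ball $|\bm\theta-\bm\theta_0|\le\varrho$. Put $\bm z^{(\ell)}=\bm W^{(\ell)}\x^{(\ell-1)}$, $\bm\delta^{(\ell)}=\nabla_{\x^{(\ell)}}f$ and $\bm a^{(\ell)}=\bm V^{(\ell)\top}\bm\delta^{(\ell)}/\sqrt m$. Let $\bm D^{(\ell)}$ be the diagonal matrix of ReLU derivatives at $\bm z^{(\ell)}$. Then $\bm\delta^{(L)}=\bm v$ and
\begin{gather*}
\bm\delta^{(\ell-1)}=\bm\delta^{(\ell)}+\alpha\sqrt{\tfrac2m}\,\bm W^{(\ell)\top}\bm D^{(\ell)}\bm a^{(\ell)},\\
\nabla_{\bm W^{(\ell)}}f=\alpha\sqrt{\tfrac2m}\,\bm D^{(\ell)}\bm a^{(\ell)}\x^{(\ell-1)\top},\qquad
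\nabla_{\bm V^{(\ell)}}f=\tfrac{\sqrt2\,\alpha}m\,\bm\delta^{(\ell)}(\bm z^{(\ell)})_+^\top .
\end{gather*}
With probability tending to one, all weight matrices and vectors have operator norm $\mathcal O(\sqrt m)$ throughout the ball. On this event, uniformly in the input and over the ball, $\x^{(\ell)}$ and $\nabla_{\bm\theta}f$ have norm $\mathcal O(1)$, while $\bm z^{(\ell)},\bm\delta^{(\ell)},\bm a^{(\ell)}$ have norm $\mathcal O(\sqrt m)$. By forward induction, $\x^{(\ell)}$ and $\bm z^{(\ell)}$ differ from their initial values by $\mathcal O(m^{-1/2})$ and $\mathcal O(1)$ in norm.

Now fix $\x$. Given the earlier layers, the initial entries of $\bm z^{(\ell)}$ are Gaussian, with a variance that converges to a positive number by \eqref{eq:init}. Only $\mathcal O_{\PP}(m^{2/3})$ of them lie in $[-m^{-1/3},m^{-1/3}]$, and only $\mathcal O(m^{2/3})$ can move by more than $m^{-1/3}$. So $\bm D^{(\ell)}$ changes in $\mathcal O_{\PP}(m^{2/3})$ entries.

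The initial $\bm a^{(\ell)}$ is the image of the Gaussian vector $\bm v$ under an independent matrix of norm $\mathcal O_{\PP}(1)$. Its largest entry is therefore $\mathcal O_{\PP}(\sqrt{\log m})$. By backward induction, $\bm D^{(\ell)}\bm a^{(\ell)}$ and $\bm\delta^{(\ell)}$ change by $\mathcal O_{\PP}(m^{1/3}\sqrt{\log m})$. Thus $\nabla_{\bm\theta}f(\x,\bm\theta)$ changes by $o_{\PP}(1)$, uniformly over the ball. By \eqref{eq:init}, for every fixed pair $\x,\x'$,
\begin{equation}\label{eq:stable}
\sup_{|\bm\theta-\bm\theta_0|\le\varrho}\big|(4G)^{-1}\nabla_{\bm\theta}f(\x,\bm\theta)^\top\nabla_{\bm\theta}f(\x',\bm\theta)-\rb(\x,\x')\big|=o_{\PP}(1).
\end{equation}

\emph{The initial function.} Given the hidden weights, $\fRN_0$ is a Gaussian process with covariance $\x^{(L)\top}\x'^{(L)}$. This converges to $\Sigma$ by \eqref{eq:init}, and on the event above $\x\mapsto\x^{(L)}$ is $\mathcal O(1)$-Lipschitz. By Kolmogorov's tightness criterion, $\fRN_0\to f_0$ in law in $C(\Sph)$.

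\emph{The trajectory.} All $\mu_k$ are positive, so $\lambda_0=\lambda_{\min}(\rb(\X,\X)/n)>0$. By \eqref{eq:stable}, with probability tending to one, the training residual decays at least like $e^{-\lambda_0t/2}$ as long as $\bm\theta_t$ stays in the ball. The length of the path up to the exit time is then bounded by a tight random variable that does not depend on $\varrho$. For large $\varrho$, the path therefore stays in the ball forever, with probability as close to one as we wish.

Let $\tilde f_t$ be given by \eqref{eq:flow} with $\fRN_0$ in place of $f_0$. Duhamel's formula and \eqref{eq:stable} give $\int_0^\infty\|\fRN_t-\tilde f_t\|_n\,dt=o_{\PP}(1)$. Integrating the two evolution equations then gives $\sup_t|\fRN_t(\x)-\tilde f_t(\x)|=o_{\PP}(1)$ for each $\x$. The same quantity is $\mathcal O_{\PP}(1)$ uniformly in $\x$, because the gradients are bounded. By Fubini's theorem and bounded convergence, $\sup_t\|\fRN_t-\tilde f_t\|=o_{\PP}(1)$.

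Finally, the $S_t$ are bounded uniformly in $t$, since $\lambda_0>0$. The risk curve of \eqref{eq:flow} is thus a continuous function of $f_0\in C(\Sph)$ for the uniform norm, and the claim follows. \qed

\subsection{Proof of Corollary \ref{cor:finite}}
Under either hypothesis, for large $n$, the proofs in Appendix~\ref{app:upper} use $k=\lceil k_*\rceil$ and $t_*=a/\mu_k$. If $T\le2$, then $t_*\asymp k_*^d$, as stated. We bound the terms of \eqref{eq:decomp} on $\Omega$, whose probability tends to one.

By the first part of \eqref{eq:learned}, $\|(1+t_*\cK)^{-1}f_*\|\to0$ uniformly over $\cF$. In case (b) of Lemma~\ref{lem:time} we have $(T/n)^\omega=o(\rho_n)$, since $T=o(T_*)$. Hence \eqref{eq:fluct} and \eqref{eq:gp} give $\E[\mathbf 1_\Omega\|\Delta_{t_*}(f_*-f_0)\|^2]=o(\rho_n)$. By Markov's inequality, this squared norm is at most $\rho_n$ with probability tending to one. Also $\|e^{-t_*\cK}f_*\|^2\lesssim\rho_n$.

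Given $\X\in\Omega$, the remaining terms $S_{t_*}\eps$ and $e^{-t_*\cK}f_0$ are centered Gaussian elements of $L^2$ with second moments $\lesssim\rho_n$. A nonzero centered Gaussian element $\xi$ satisfies $\E\exp(\|\xi\|^2/(4\E\|\xi\|^2))\le\sqrt2$. So each of the two terms has squared norm $\lesssim\rho_n\log(6/\delta)$ with probability at least $1-\delta/4$.

For large $n$ we conclude that $\cE(f_{t_*})\lesssim\rho_n\log(6/\delta)$ with probability at least $1-3\delta/4$. By Proposition~\ref{prop:limit}, integrated over the data, $\cE(\fRN_{t_*})$ and $\inf_t\cE(\fRN_t)$ converge in law to $\cE(f_{t_*})$ and $\inf_t\cE(f_t)$. After doubling $C$ and halving $c$, both assertions follow for all sufficiently large $m$. \qed

\end{document}
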